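# A $1/\sqrt5$ Barrier for Cache Networks of Counting Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study cache networks of $\mathtt{M/M/1c}$ (counting) queues, in which responses of the same type merge when they meet. Li and Ioannidis replaced the steady-state cost of such a network by two surrogates. For each, they gave a $1-1/e$ approximation to the gain from choosing item placements and service rates jointly. We show that this guarantee cannot be carried over to the network itself. Under the edge-dependent convex costs that their model allows, the exact gain is NP-hard to approximate within any constant above $1/\sqrt5\approx0.447$. We also give a randomized algorithm with ratio arbitrarily close to $1/\sqrt5$ in two classes, both containing the hard instances. The first allows general convex costs and at most one cache per path. The second allows any number of caches per path, and charges only for merged responses on edges with no spare rate.**

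***Index Terms*—cache networks, counting queues, hardness of approximation**

## I. Introduction

We study a network in which caches answer content requests and the responses queue on their way back. Li and Ioannidis [1] proposed to model each link with *counting queues*, which merge waiting responses of the same type into one packet. Such networks are stable under any demand. Their designer must decide what each cache stores and how each link divides its service rate.

Merging makes traffic bursty, so arrivals beyond the first hop are not Poisson. For this reason, [1] optimizes two surrogate objectives. One uses $\mathtt{M/M/}\infty$ queues, and the other treats every counting queue as if its arrivals were Poisson. For non-decreasing convex costs, both surrogate gains admit a $1-1/e$ approximation, and simulations in [1] suggest that the surrogates are accurate.

One might therefore hope that a better surrogate, or a better analysis, would give $1-1/e$ for the exact gain. We rule this out. Our contributions are the following:

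- We prove that the exact gain is NP-hard to approximate within $1/\sqrt5+\eta$, for every $\eta>0$ (Thm. 1). The instances have one server, one query node, equal request rates, and one unit-size cache per path. Edges entering the query node have cost $(n-1)_+$ at queue size $n$, and all other edges are free.
- We give a randomized $1/\sqrt5-\eta$ approximation when every path has at most one cache, for general non-decreasing convex costs (Thm. 2).
- We obtain the same ratio with any number of caches per path, if costs are multiples of $(n-1)_+$ and are charged only on edges with no spare rate (Thm. 2).

Unless RP = NP, the approximation threshold in both classes is thus exactly $1/\sqrt5$. The lower bound applies to the unrestricted problem, but we do not prove that it is attained there.

Technically, the surrogates make caching and service rate substitutes: more of one lowers the value of the other. In the actual network they can be complements. Fast links do little for a stream that is already bursty, and a cache restores a Poisson stream. The constant 5 is the second moment of $1+\mathrm{Poisson}(1)$, the congestion that a stream sees when caches choose their items independently.

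Sec. II discusses earlier work. Sec. III defines the problem and computes its objective. Sec. IV presents the lower bound and the algorithm, and Sec. V concludes. Proofs are in the Appendix.

## II. Related Work

Ioannidis and Yeh [2] obtain a $1-1/e$ approximation for item placement under linear costs, and Mahdian et al. [3] treat networks of $\mathtt{M/M/1}$ queues. Li and Ioannidis [1] add merging and the choice of service rates. They prove their surrogate problems NP-hard, but give no approximation guarantee or inapproximability factor for the exact gain. Our lower bound is consistent with their theorems.

A tandem of counting queues is the asymmetric inclusion process of Reuveni et al. [4]. Closed-form occupation probabilities for equal rates, and computable expressions for unequal rates, appear in [5]. Lemma 1 expresses the single-queue law in a form suited to optimization. Its proof uses the age of information along a line [6] and the reflection argument of Karlin and McGregor [7].

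Poisson moments govern the approximability of congestion *minimization*. Makarychev and Sviridenko [8] give algorithms whose ratios are Bell numbers. Paccagnan and Gairing [9] prove matching hardness, including the factor 5 for quadratic latencies, using partition systems in the style of Feige [10]. Our reduction borrows this combinatorial structure. What we add is a way to make merging produce the congestion objective, a bound valid for every division of the link rates, and the matching analysis for the gain. The concavity argument in Lemma 2 is the classical one for quasi-arithmetic means [11, §3.16].

## III. Problem Formulation

### A. System Model

We use the model of [1].

*1) Caches and Requests:* The network is a symmetric directed graph. Node $v$ can store $c_v$ items, and is a *cache* if $c_v>0$. A placement $\boldsymbol x$ specifies the stored items. A request type $r$ has an item $i^r$ and a simple path from a query node to a server of $i^r$. Requests form independent Poisson processes of rates $\lambda^r>0$. Each request travels instantly to the first node holding its item, and the response returns along the reverse path.

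*2) Queues:* Let $\mathcal R_e$ be the set of types whose response path contains edge $e$. Each $r\in\mathcal R_e$ has its own counting queue on $e$. After an exponential service time of rate $\mu^r_e$, all responses then in the queue move on together. The queue size $n^r_e$ counts responses with multiplicity.

Rates must satisfy $\mu^r_e\ge\epsilon>0$ and $\sum_r\mu^r_e\le\mu_e$. We write $\mu^r_e=\epsilon+\delta^r_e$ and call $s_e=\mu_e-\epsilon|\mathcal R_e|$ the *spare rate* of $e$. The constraints become $\delta^r_e\ge0$ and $\sum_r\delta^r_e\le s_e$.

*3) Costs:* A queue of size $n$ incurs cost $c^r_e(n)$.

**Assumption 1.** *Each $c^r_e$ is non-decreasing and convex, with $c^r_e(0)=0$. It is given by a table of initial values, followed by the coefficient list of a polynomial that gives all later values. All input numbers are rational.*

Monotonicity and convexity are the assumptions of [1]. The rest fixes a normalization and an encoding. We call $(n-1)_+=\max\{n-1,0\}$ the *merge cost*.

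### B. Counting Queues in Tandem

Consider one type, of rate $\lambda$. Number its queues $1,2,\dots$ in the direction of the responses, and let their rates be $\mu_1,\mu_2,\dots$. Let $\xi_i$ be independent with density $e^{-|t|}/2$, and set $Z_j=\sum_{i=1}^j\xi_i/\mu_i$. For positive weights $w$, define
$$M_w(\boldsymbol\mu)=\Big(\sum_i w_i\mu_i^{-2}\Big)^{-1/2}.\tag{1}$$
This is a multiple of a power mean of exponent $-2$, so it is increasing and concave.

**Lemma 1.** *Let $c$ satisfy Assumption 1, and let $\psi(u)=\mathbb E\,c(\mathrm{Poisson}(u))$. In steady state,*
$$\mathbb E\,c(n_j)=\frac{\lambda}{\mu_j}Q_j(\boldsymbol\mu),\qquad Q_j(\boldsymbol\mu)=\mathbb E\,\psi'(\lambda|Z_j|).\tag{2}$$
*There is a non-negative measure $\nu_j$ on $[0,\infty)\times(0,\infty)^j$, not depending on $\boldsymbol\mu$, such that*
$$Q_j(\boldsymbol\mu)=\int\operatorname{erfc}\big(\tau M_w(\mu_1,\dots,\mu_j)\big)\,d\nu_j(\tau,w).\tag{3}$$
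*For the merge cost, with $w_0,\dots,w_j$ independent unit exponentials,*
$$Q_j(\boldsymbol\mu)=1-\frac{\mathbb E\,M_w(\lambda,\mu_1,\dots,\mu_j)}{\lambda\sqrt\pi}.\tag{4}$$

Appendix A gives the proof. By (3), $Q_j$ is convex and non-increasing in the rates. A cache hit bypasses the queues upstream of the cache, which amounts to setting their rates to $\infty$ in these formulas. Hence neither caching an item nor raising a rate can increase a cost.

### C. Cache Gain Maximization

Let $C(\boldsymbol x,\boldsymbol\delta)=\sum_{e,r}\mathbb E\,c^r_e(n^r_e)$ be the steady-state cost of the actual network. The problem ExactGain is to maximize
$$F(\boldsymbol x,\boldsymbol\delta)=C(\boldsymbol 0,\boldsymbol 0)-C(\boldsymbol x,\boldsymbol\delta)\tag{5}$$
over feasible placements and rates. This is the problem MaxGain of [1], with the exact cost in place of a surrogate. We write OPT for its optimum and set $\theta=1/\sqrt5$.

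## IV. Main Results

### A. The Lower Bound

**Theorem 1.** *For every $\eta>0$, it is NP-hard to approximate ExactGain within a factor $\theta+\eta$. This holds even when:*

- *there is one server, one query node, and a catalog whose size depends only on $\eta$;*
- *$\epsilon=1$, every $\lambda^r=1$, and every path contains exactly one cache, of size one;*
- *the edges entering the query node have the merge cost and no spare rate, and all other costs are zero.*

Appendix B gives the proof. On these instances the difficulty lies entirely in the joint choice. For fixed rates, the gain is additive over cached items. For a fixed placement, it is concave in the rates. Both surrogate gains of [1] are identically zero here, because every charged queue has load one under every design.

### B. A Concave Relaxation

The algorithm will overbook each edge by a random factor and then scale the rates down. Two lemmas bound the loss. Their random variables take finitely many values and may be arbitrarily dependent. Vector operations are coordinatewise. Define
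$$D_w(\delta)=M_w(\epsilon+\delta)-M_w(\epsilon).$$

**Lemma 2.** *Let $\delta\in[0,\infty]^j$ satisfy $0<D_w(\delta)<\infty$. Let $K,X_1,\dots,X_j\ge1$ have second moments at most 5. Then*
$$\mathbb E\left[\frac{K^2}{D_w(K\delta/X)^2}\right]\le\frac5{D_w(\delta)^2}.$$

Appendix C gives the proof.

For a set $\sigma$ of node–item pairs, let $F_{r\sigma}(\delta)$ be the contribution of type $r$ to (5) when exactly $\sigma$ is cached and $r$ receives extra rates $\delta$. This function need not be concave. We replace it by the concave function
$$\Psi_{r\sigma}(\delta)=F_{r\sigma}(0)+\frac{\lambda^r}{\epsilon}\sum_j\Big[\frac{\delta_j}{\epsilon+\delta_j}Q_j(\epsilon)+Q_j(\epsilon)-Q_j(\epsilon+\delta)\Big],\tag{6}$$
where $j$ runs over the queues that $\sigma$ does not bypass.

To compare the two, define for each $(j,\tau,w)$
$$A=\frac{\delta_j}{\epsilon+\delta_j},\qquad B=1-\frac{\operatorname{erfc}(\tau M_w(\epsilon+\delta))}{\operatorname{erfc}(\tau M_w(\epsilon))},$$
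and let $d\bar\nu_j=(\lambda^r/\epsilon)\operatorname{erfc}(\tau M_w(\epsilon))\,d\nu_j$. By Lemma 1,
$$\begin{aligned}F_{r\sigma}(\delta)&=F_{r\sigma}(0)+\sum_j\int(A+B-AB)\,d\bar\nu_j,\\ \Psi_{r\sigma}(\delta)&=F_{r\sigma}(0)+\sum_j\int(A+B)\,d\bar\nu_j.\end{aligned}\tag{7}$$
In particular, $0\le F_{r\sigma}\le\Psi_{r\sigma}$. The next lemma, proved in Appendix D, shows that the factor $\theta$ covers both the scaling of the rates and the omission of $AB$.

**Lemma 3.** *Let $\delta\ge0$ be finite, and let $X_j\ge1$ satisfy $\mathbb EX_j\le2$ and $\mathbb EX_j^2\le5$ for all $j$. Then*
$$\mathbb E\,F_{r\sigma}(\delta/X)\ge\theta\,\Psi_{r\sigma}(\delta).$$

### C. Algorithm Overview

We consider two classes of instances:

- **Class (a).** Every path contains at most one cache before its server.
- **Class (b).** Every $c^r_e$ is a non-negative multiple of the merge cost, and $c^r_e=0$ whenever $s_e>0$.

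The instances of Thm. 1 belong to both.

Fix a rational $\eta\in(0,0.1)$. Call a cache *small* if $c_v\le\eta^{-3}$, and *large* otherwise. We divide the placement decisions into *groups*, each with a list of *states*:

- A small cache $v$ is one group. Its states are the sets of at most $c_v$ pairs $(v,i)$.
- A large cache $v$ has one group for each item $i$, with states $\emptyset$ and $\{(v,i)\}$.
- One dummy group has the single state $\emptyset$.

States of different groups are regarded as distinct. In class (a), a single group $g(r)$ determines where type $r$ is served. It is the dummy group if the path has no cache.

**Step 1: Concave maximization.** Over non-negative variables $y_\sigma$, $z_{r\sigma}$ and $d_{r\sigma e}$, solve the following program within a factor $1-\eta$:
$$\max\ \sum_{r,\sigma}z_{r\sigma}\Psi_{r\sigma}(d_{r\sigma}/z_{r\sigma})\tag{8a}$$
subject to, for all values of the free indices,
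$$\sum_{\sigma\in g}y_\sigma=1,\qquad z_{r\sigma}\le y_\sigma,\qquad\sum_\sigma z_{r\sigma}\le1,\tag{8b}$$
$$d_{r\sigma e}\le s_ez_{r\sigma},\qquad\sum_rd_{r\sigma e}\le s_ey_\sigma,\qquad\sum_{r,\sigma}d_{r\sigma e}\le s_e,\tag{8c}$$
$$\sum_iy_{\{(v,i)\}}\le(1-\eta)c_v\quad\text{for large }v.\tag{8d}$$
The variable $d_{r\sigma e}$ exists only for $r\in\mathcal R_e$, and terms of (8a) with $z_{r\sigma}=0$ are zero. In class (a) we also require $z_{r\sigma}=y_\sigma$ for $\sigma\in g(r)$.

Here $y_\sigma$ is the probability of state $\sigma$, $z_{r\sigma}$ is the probability that it serves $r$, and $d_{r\sigma}/z_{r\sigma}$ is the extra rate that $r$ then receives.

**Step 2: Rounding.** Draw one state from each group according to $y$, independently, and cache the drawn pairs. If a large cache overflows, empty it and call its drawn non-empty states *erased*. Set
$$X_e=\max\Big\{1,\sum_{\sigma\text{ drawn}}\sum_r\frac{d_{r\sigma e}}{y_\sigma s_e}\Big\},\qquad\delta^r_e=\frac1{X_e}\sum_{\sigma\text{ drawn}}\frac{d_{r\sigma e}}{y_\sigma},\tag{9}$$
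with $X_e=1$ if $s_e=0$. The resulting design is always feasible.

**Theorem 2.** *Under Assumption 1, on every instance in class (a) or (b), the algorithm returns a design with*
$$\mathbb E\,F(\boldsymbol x,\boldsymbol\delta)\ge(\theta-2\eta)\,\mathrm{OPT}.$$
*For fixed $\eta$, it runs in polynomial time.*

Appendix E proves the ratio.

### D. Time Complexity

For fixed $\eta$, program (8) has polynomial size. Under Assumption 1, $\psi'(u)=p_1(u)+p_2(u)e^{-u}$ for rational polynomials $p_1,p_2$. Expanding $\mathbb Ee^{sZ_j}=\prod_i\mu_i^2/(\mu_i^2-s^2)$ in partial fractions writes the density of $|Z_j|$ as a rational combination of terms $t^ke^{-\mu_it}$. So at rational rates $Q_j$ is rational, and can be computed exactly in polynomial time.

By convexity, the partial derivatives of $Q_j$ on $\boldsymbol\mu\ge\epsilon$ have magnitude at most $2Q_j(\epsilon/2)/\epsilon$. Hence (8a) is concave, with a Lipschitz constant of polynomial bit length on the feasible polytope. The ellipsoid method [12] maximizes such a function to additive error $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$.

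Finally, suppose $\mathrm{OPT}>0$. Then some type has positive gain when its item is cached wherever possible and it receives all spare rate. This gain is a rational of polynomial bit length and is at most OPT. A value of $\zeta$ of polynomial bit length therefore suffices in Step 1.

## V. Conclusion

The $1-1/e$ guarantee of [1] cannot be extended to the exact gain under the same assumptions, unless RP = NP. The barrier is $1/\sqrt5$, and it is attained in classes (a) and (b). Two questions remain. The first is whether $1/\sqrt5$ is attainable with general costs and many caches per path simultaneously. The second is the threshold when every edge has the same cost, such as the moments used in the experiments of [1]. Our reduction uses edge-dependent costs and does not cover that case.

## Appendix

### A. Proof of Lemma 1

Give queue $i$ an independent Poisson clock of rate $\mu_i$ on the whole time axis, and move its contents forward at each ring. By memorylessness, this realizes the stationary tandem.

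Starting at time 0, go back to the last ring of clock $j$, then to the last earlier ring of clock $j-1$, and so on. Let $-T_j$ be the ring of clock 1 so reached, and put $T_0=0$. A response created at time $-t$ has left queue $j$ by time 0 exactly when $t>T_j$. Hence, given $W=T_j-T_{j-1}\ge0$, the size $n_j$ is Poisson with mean $\lambda W$.

In reversed time, $T_j$ and $T_{j-1}$ are the times at which two walkers, started at $j$ and $j-1$, reach 0. Each steps from $i$ to $i-1$ at rate $\mu_i$. They move independently until they meet, and together afterwards.

Let $\Delta$ be the corresponding difference of hitting times for walkers that remain independent after meeting. If the walkers do not meet at a positive site, then $\Delta=W>0$. If they do, then $W=0$, and $\Delta$ is conditionally symmetric by the strong Markov property. So for $t>0$,
$$\mathbf P(W>t)=\mathbf P(\Delta>t)-\mathbf P(\Delta<-t).$$
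The difference of two independent unit exponentials has the law of $\xi_i$. Thus $\Delta$ has the law of $Z_{j-1}+H$, where $H$ is an independent exponential of rate $\mu_j$. By symmetry of $Z_{j-1}$,
$$\mathbf P(W>t)=\mathbf P(Z_{j-1}+H>t)-\mathbf P(Z_{j-1}-H>t)=\mathbb E\,e^{-\mu_j|t-Z_{j-1}|}.$$
The right side is $1/\mu_j$ times the density of $|Z_j|$ at $t$. Substituting it into
$$\mathbb E\,c(n_j)=\mathbb E\,\psi(\lambda W)=\int_0^\infty\lambda\psi'(\lambda t)\,\mathbf P(W>t)\,dt$$
gives (2).

Each $\xi_i$ can be generated as a centered normal variable of variance $2w_i$, with $w_i$ a unit exponential. Given $w$, the sum $Z_j$ is then normal with variance $2/M_w^2$, so
$$Q_j=\psi'(0)+\int_0^\infty\psi''(u)\,\mathbb E\operatorname{erfc}\big(uM_w/(2\lambda)\big)\,du.$$
Both $\psi'$ and $\psi''$ are non-negative, being Poisson averages of the first and second differences of $c$. This proves (3), with $\psi'(0)$ as the mass at $\tau=0$.

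For the merge cost, $\psi'(u)=1-e^{-u}$. The quantity $\mathbb Ee^{-\lambda|Z_j|}$ is $2/\lambda$ times the density of $Z_j+\xi_0/\lambda$ at zero. That density is $\mathbb EM_w(\lambda,\mu_1,\dots,\mu_j)/(2\sqrt\pi)$, which gives (4). □

### B. Proof of Theorem 1

A Label Cover instance is a bipartite graph on $U\cup U'$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. Labels $a_u\in\Sigma$ and $b_v\in\Sigma'$ satisfy edge $uv$ if $\pi_{uv}(a_u)=b_v$. We use the following consequence of the PCP and parallel repetition theorems [13], [14], in the regular form given by [10].

*For every $\gamma>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish satisfiable instances from instances in which no labeling satisfies more than a $\gamma$ fraction of the edges. This holds when all vertices of $U'$ have the same degree.*

*1) Construction:* We choose constants $q$, $\gamma$ and $S$, in that order, with $q$ and $S$ integers. Put
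$$\ell=S^3,\qquad\Omega=[q]^{\Sigma'},\qquad P(k,b)=\{\omega\in\Omega:\omega(b)=k\}.$$
Each set $P(k,b)$ has size $n=q^{|\Sigma'|-1}$.

The catalog is $\Sigma$. Each $u\in U$ is a cache of size one, reached from the server by its own *feeder* path of $\ell$ edges. No other node has storage.

A *gadget* is a tuple $t=(v,u_1,\dots,u_q)$, where $v\in U'$ and the $u_k$ are neighbors of $v$, with repetition allowed. Let $T$ be the number of gadgets. For each gadget and each $\omega\in\Omega$, create a *pipe*: a path of $\ell$ edges on new nodes.

For each gadget $t$, index $k\in[q]$ and item $a\in\Sigma$, create a type $(t,k,a)$ requesting $a$ at rate 1. Its response path follows the feeder to $u_k$. It then traverses the pipes of $t$ indexed by $P(k,\pi_{u_kv}(a))$, in lexicographic order, and ends at the query node. We add the $n+1$ connecting edges that this requires, and the reverses of all edges. All paths are simple.

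Set $\epsilon=1$. Pipe edges have spare rate $S$, and all other edges have none. Edges entering the query node have the merge cost, and all others have cost zero. The instance has polynomial size.

*2) The objective:* By (2) and (4), type $r$ has cost $1-\Phi_r/\sqrt\pi$, where
$$\Phi_r=\mathbb E\Big(w_0+\sum_iw_i\mu_i^{-2}\Big)^{-1/2}$$
and $i$ runs over the queues that its responses traverse.

Call $(t,k,a)$ a *hit* if $u_k$ stores $a$. A sum $\Gamma$ of $\ell$ independent unit exponentials satisfies
$$\mathbb E\,\Gamma^{-1/2}\le(\mathbb E\,\Gamma^{-1})^{1/2}=(\ell-1)^{-1/2}.$$
A type that is not a hit traverses $\ell$ feeder queues of rate 1, so it has $\Phi_r\le(\ell-1)^{-1/2}$. The same holds for every type under the empty placement. Therefore every design satisfies
$$\Big|\sqrt\pi\,F-\sum_{r\text{ hit}}\Phi_r\Big|\le\frac{Tq|\Sigma|}{\sqrt{\ell-1}}.\tag{10}$$
Let $F_0=Tq/\sqrt{\pi nS}$. Below, $o(1)$ refers to $S\to\infty$ with $q$ and $\gamma$ fixed, uniformly over Label Cover instances. The right side of (10) is $o(1)F_0$.

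*3) Completeness:* Take a labeling that satisfies every edge, and store $a_u$ at $u$. The $q$ hits of a gadget use the disjoint sets of pipes $P(k,b_v)$, $k\in[q]$. Give each hit all the spare rate of its pipes. By Jensen's inequality, each hit has
$$\Phi_r\ge\big(n+2+n\ell/S^2\big)^{-1/2}=(nS+n+2)^{-1/2}.$$
Hence $\mathrm{OPT}\ge(1-o(1))F_0$.

*4) Soundness:* Suppose that no labeling satisfies more than a $\gamma$ fraction of the edges, and take any design. Let $a_u$ be the item stored at $u$, or an arbitrary item if $u$ is empty.

Fix a gadget $t$. Its hits are among the types $r_k=(t,k,a_{u_k})$. Write $b_k=\pi_{u_kv}(a_{u_k})$ and $P_k=P(k,b_k)$, and let $\langle\cdot\rangle_k$ denote the average over $\omega\in P_k$. Let $\mu_{k\omega}$ be the arithmetic mean of the rates of $r_k$ along pipe $\omega$. Feasibility gives
$$\sum_{k:\,\omega\in P_k}\mu_{k\omega}\le S+q.\tag{11}$$

Dropping the terms outside the pipes can only increase $\Phi_{r_k}$. The resulting function is concave in the rates and symmetric within each pipe, so it does not decrease when each pipe's rates are replaced by their mean. With independent copies $\Gamma_\omega$ of $\Gamma$, we obtain
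$$\Phi_{r_k}\le\mathbb E\Big(\sum_{\omega\in P_k}\Gamma_\omega\mu_{k\omega}^{-2}\Big)^{-1/2}\le\frac{h_k}{\sqrt{n(\ell-1)}},\qquad h_k=\langle\mu_{k\omega}^{-2}\rangle_k^{-1/2}.\tag{12}$$
The second inequality uses the convexity of $x^{-1/2}$, with weights proportional to $\mu_{k\omega}^{-2}$. By (11), $h_k\le S+q$.

Call the gadget *separated* if $b_1,\dots,b_q$ are distinct. In that case the coordinates $\omega(b_k)$ of a uniform $\omega$ are independent. So for $\omega$ uniform in $P_k$, the number $X_\omega=|\{k':\omega\in P_{k'}\}|$ has law $1+\mathrm{Bin}(q-1,1/q)$, and
$$\langle X_\omega^2\rangle_k=m_q:=5-6/q+2/q^2.$$
Hölder's inequality, applied to $X_\omega^2=(X_\omega^3\mu_{k\omega})^{2/3}(\mu_{k\omega}^{-2})^{1/3}$, gives
$$m_q^{3/2}h_k\le\langle X_\omega^3\mu_{k\omega}\rangle_k.$$
Summing over $k$ and using (11),
$$m_q^{3/2}\sum_kh_k\le\frac{S+q}n\sum_{\omega\in\Omega}X_\omega^3=(S+q)\sum_k\langle X_\omega^2\rangle_k=(S+q)\,q\,m_q.$$
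Thus $\sum_kh_k\le q(S+q)/\sqrt{m_q}$ in every separated gadget, however the rates are divided.

It remains to count the other gadgets. Let $p_v(b)$ be the fraction of neighbors $u$ of $v$ with $\pi_{uv}(a_u)=b$. For a uniform gadget and $k\ne k'$,
$$\mathbf P(b_k=b_{k'})=\mathbb E_v\sum_bp_v(b)^2\le\mathbb E_v\max_bp_v(b)\le\gamma.$$
The last step holds because labeling each $v$ with a maximizer satisfies exactly that fraction of the edges. So at most a $q^2\gamma$ fraction of the gadgets are not separated. By (10) and (12),
$$\mathrm{OPT}\le\big(m_q^{-1/2}+q^2\gamma+o(1)\big)F_0.$$
Taking $q$ large, then $\gamma$ small, then $S$ large makes the ratio of the soundness and completeness bounds smaller than $\theta+\eta$. □

### C. Proof of Lemma 2

By rescaling, assume $\epsilon=1$ and $\sum_iw_i=1$. By continuity, assume that every $\delta_i$ is positive and finite. Define
$$\phi(y)=\frac y{(1+\sqrt y)^2},\qquad N(\boldsymbol y)=\phi^{-1}\Big(\sum_iw_i\phi(y_i)\Big).$$
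Since $\phi(\delta_i^{-2})=(1+\delta_i)^{-2}$, we have $D_w(\delta)^{-2}=N(\delta^{-2})$.

The function $N$ is positive and increasing. We claim that it is concave. Direct calculation gives
$$\phi'=(1+\sqrt y)^{-3},\qquad\phi''<0,\qquad\kappa:=\frac{\phi'^2}{|\phi''|}=\tfrac23\big(\sqrt\phi-\phi\big).$$
As $\kappa$ is a concave function of $\phi$, we have $\sum_iw_i\kappa(y_i)\le\kappa(N)$. Differentiating $\phi(N)=\sum_iw_i\phi(y_i)$ twice in a direction $h$ gives
$$\phi'(N)N''=\frac{\big(\sum_iw_i\phi'(y_i)h_i\big)^2}{\kappa(N)}-\sum_iw_i|\phi''(y_i)|h_i^2.$$
By Cauchy–Schwarz, the numerator is at most $\sum_iw_i\kappa(y_i)\cdot\sum_iw_i|\phi''(y_i)|h_i^2$. Hence $N''\le0$.

Concavity and positivity imply $N(a\boldsymbol y)\le aN(\boldsymbol y)$ for $a\ge1$. Put $\boldsymbol y=\delta^{-2}$ and $k=\mathbb EK^2\le5$. Jensen's inequality, under the probability measure with density $K^2/k$, gives
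$$\mathbb E\big[K^2N(X^2\boldsymbol y/K^2)\big]\le kN(5\boldsymbol y/k)\le5N(\boldsymbol y).\qquad\square$$

### D. Proof of Lemma 3

We need one elementary inequality.

**Lemma 4.** *For $a,t\in[0,1]$,*
$$a+t-at\ \ge\ \frac{2\theta a}{1+a}+\min\Big\{1-\theta,\ \frac t{\sqrt{1+2t^2}}\Big\}.$$

*Proof.* Let $f(a)=t+a(1-t)-2\theta a/(1+a)$. This function is convex, with $f'(a)=1-t-2\theta/(1+a)^2$. If $t\le1-2\theta$, then $f(a)\ge f(0)=t$. If $t\ge1-\theta/2$, then $f(a)\ge f(1)=1-\theta$.

In the remaining case $0.1<t<0.8$, and
$$\min_af(a)=t-\frac{(t-1+2\theta)^2}{(\sqrt{2\theta}+\sqrt{1-t})^2}\ge t-\frac{(t-0.1)^2}2,$$
because the denominator is at least $9\theta/2>2$. On the other hand,
$$t-\frac t{\sqrt{1+2t^2}}=\frac{2t^3}{1+2t^2+\sqrt{1+2t^2}}\ge\frac{2t^3}{2+3t^2}.$$
It therefore suffices that $4t^3-(t-0.1)^2(2+3t^2)\ge0$. This polynomial equals
$$3(0.8-t)(t-0.1)(t-0.3)^2+0.1t^3+0.1t^2+0.013t+0.0016,$$
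which is positive on $[0.1,0.8]$. □

To prove Lemma 3, fix $(j,\tau,w)$. Let $A,B$ be the values in (7) at $\delta$, and let $a,t$ be the corresponding random values at $\delta/X$. Since $F_{r\sigma}(0)\ge0$, it suffices to show that
$$\mathbb E[a+t-at]\ge\theta(A+B).\tag{13}$$

*1) The term $A$:* We have $a/(1+a)=\delta_j/(\epsilon X_j+2\delta_j)$. By convexity and $\mathbb EX_j\le2$,
$$\mathbb E\,\frac{2\theta a}{1+a}\ge\theta A.\tag{14}$$
If $B=0$, then (13) follows from (14) and Lemma 4. So assume $B>0$, which implies $\tau>0$, $D_w(\delta)>0$ and $0<t\le B<1$.

*2) A bound on $t$:* Let $Y=D_w(\delta)^2/D_w(\delta/X)^2\ge1$. Lemma 2 with $K=1$ gives $\mathbb EY\le5$. We claim that
$$1-t^2\le(1-B^2)^{1/Y}.\tag{15}$$

Put $m=\tau M_w(\epsilon)>0$, $z_0=\tau D_w(\delta)$, and $b(z)=1-\operatorname{erfc}(m+z)/\operatorname{erfc}(m)$. Then $B=b(z_0)$ and $t=b(z_0/\sqrt Y)$. Choose $\beta>0$ with $\operatorname{erf}(\beta z_0)=B$.

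The difference $b(z)-\operatorname{erf}(\beta z)$ vanishes at $0$, $z_0$ and $\infty$. Its derivative has the sign of a polynomial $(\beta^2-1)z^2-2mz+\text{const}$. By Rolle's theorem, this polynomial has one root in $(0,z_0)$ and another in $(z_0,\infty)$. Their sum is positive, so $\beta>1$. The difference therefore rises and then falls on $[0,z_0]$, and is non-negative there. Hence $t\ge\operatorname{erf}(\beta z_0/\sqrt Y)$.

Integrating a Gaussian over a square in polar coordinates gives
$$1-\operatorname{erf}(u)^2=\frac4\pi\int_0^{\pi/4}e^{-u^2/\cos^2\alpha}\,d\alpha.$$
Jensen's inequality for the concave map $x\mapsto x^{1/Y}$ now yields (15).

*3) The term $B$:* Put $s=-\ln(1-B^2)$ and $\chi(z)=(1-e^{-z})^{-1}-z^{-1}$. The function $\chi$ increases from $\chi(0+)=1/2$, since $\chi'(z)=z^{-2}-(2\sinh(z/2))^{-2}>0$. By definition and by (15),
$$B^{-2}=1/s+\chi(s),\qquad t^{-2}\le Y/s+\chi(s/Y)\le Y/s+\chi(s).$$
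Let $V=t^{-2}+4\chi(s)$. Then $\mathbb EV\le5/s+5\chi(s)=5B^{-2}$, so Jensen's inequality gives
$$\mathbb E\,V^{-1/2}\ge\theta B.\tag{16}$$

We have $V\ge t^{-2}+2$. We also have $V\ge B^{-2}+4\chi(s)>3.3$. Indeed, for $s\le1$ the middle expression is $1/s+5\chi(s)\ge3.5$, and for $s\ge1$ it is at least $1+4/(e-1)>3.3$. Since $3.3^{-1/2}<1-\theta$, Lemma 4 gives
$$a+t-at\ge\frac{2\theta a}{1+a}+V^{-1/2}.$$
Taking expectations and using (14) and (16) proves (13). □

### E. Proof of Theorem 2

*1) The value of the program:* Take an optimal design, and let $y$ indicate its states. For each type $r$, set $z_{r\sigma}=1$ and $d_{r\sigma}=\delta^r$ for the state containing the pair that serves $r$. If $r$ reaches its server, use the state of $g(r)$ in class (a) and the dummy state in class (b).

This point satisfies all constraints except possibly (8d). Its value is at least OPT, because $\Psi_{r\sigma}\ge F_{r\sigma}$. Mix it with weight $1-\eta$ with the corresponding point for the empty design. The mixture is feasible and, by concavity, has value at least $(1-\eta)\mathrm{OPT}$. So Step 1 returns value at least $(1-\eta)^2\mathrm{OPT}$.

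Since $(\theta-\eta)(1-\eta)^2\ge\theta-2\eta$, it suffices to show that each type $r$ has expected gain at least
$$(\theta-\eta)\sum_\sigma z_{r\sigma}\Psi_{r\sigma}(d_{r\sigma}/z_{r\sigma}).\tag{17}$$

*2) Conditional moments:* Let $R$ be a sum of independent $[0,1]$-valued variables with $\mathbb ER\le1$. Then $\mathbb ER^2\le(\mathbb ER)^2+\mathbb ER\le2$, so
$$\mathbb E(1+R)\le2,\qquad\mathbb E(1+R)^2\le5.\tag{18}$$

Condition on a state $\sigma$ being drawn. By (8c), each group contributes at most 1 to the sum defining $X_e$ in (9). The other groups contribute independently, with total mean at most 1. Hence, conditionally, $\mathbb EX_e\le2$ and $\mathbb EX_e^2\le5$.

If $\sigma=\{(v,i)\}$ belongs to a large cache, it is erased only when at least $c_v$ other items are drawn at $v$. Their number has mean at most $(1-\eta)c_v$ and variance at most $c_v$. By Chebyshev's inequality, the conditional probability of erasure is at most $1/(\eta^2c_v)\le\eta$.

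*3) Class (a):* Only the states $\sigma\in g(r)$ give rate to $r$, and they have $z_{r\sigma}=y_\sigma$. Suppose $\sigma$ is drawn, and put $\delta=d_{r\sigma}/z_{r\sigma}$. Unless $\sigma$ is erased, the gain of $r$ is $F_{r\sigma}(\delta/X)$. This quantity has conditional mean at least $\theta\Psi_{r\sigma}(\delta)$ by Lemma 3, and it never exceeds $\Psi_{r\sigma}(\delta)$. Gains are non-negative, so erasure costs at most $\eta\Psi_{r\sigma}(\delta)$ in expectation. Averaging over $\sigma$ gives (17).

*4) Class (b):* Charged edges have $\delta_j=0$, so $\Psi_{r\sigma}=F_{r\sigma}$ on feasible rates. Represent a bypassed queue by $\delta_i=\infty$. By (4), the gain of $r$ has the form
$$G(\delta)=\int D_w(\delta)\,d\nu(w)$$
for a non-negative measure $\nu$ that does not depend on the design. Here $\nu$ includes the sum over charged edges. The argument $\lambda$ in (4) is treated as an extra coordinate, with weight $w_0\epsilon^2/\lambda^2$ and no extra rate. Thus $G$ is finite, concave and non-decreasing, and $G(0)=0$.

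Let $\delta^\sigma$ equal $d_{r\sigma}/z_{r\sigma}$, with $\infty$ on the queues that $\sigma$ bypasses. Then $G(\delta^\sigma)=\Psi_{r\sigma}(d_{r\sigma}/z_{r\sigma})$.

For the analysis only, *mark* each drawn state $\sigma$ independently with probability $z_{r\sigma}/y_\sigma$, and let $K$ be the number of marked states. Given the draws, the rate vector of $r$ in (9) is the mean, over the marks, of $\sum_{\sigma\text{ marked}}d_{r\sigma}/(z_{r\sigma}X)$. The final placement bypasses every queue that an unerased drawn state bypasses. Let $O$ be the set of marked, unerased states. By concavity and monotonicity, the expected gain of $r$ is at least
$$\mathbb E\,G\Big(\sum_{\sigma\in O}\delta^\sigma/X\Big)\ \ge\ \mathbb E\sum_{\sigma\in O}\frac{G(K\delta^\sigma/X)}K.$$

State $\sigma$ is marked with probability $z_{r\sigma}$. Given this event, $K-1$ is a sum of independent indicators, one for each other group, with total mean at most 1 by (8b). So (18) gives $\mathbb EK^2\le5$, and we still have $\mathbb EX_e^2\le5$. Lemma 2 and Jensen's inequality, applied for each $w$, give
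$$\mathbb E\big[G(K\delta^\sigma/X)/K\ \big|\ \sigma\text{ marked}\big]\ge\theta\,G(\delta^\sigma).$$
By concavity, $G(K\delta^\sigma/X)/K\le G(\delta^\sigma)$, so erasure costs at most $\eta G(\delta^\sigma)$. Summing over $\sigma$ gives (17). □
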